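# Density Ratio Estimation without Overlap: Sample Complexity for Random Tilts of Strongly Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct density ratio estimators depend on the overlap of the two samples, and they need a sample size exponential in the Kullback-Leibler divergence. We ask whether this cost belongs to the problem or to the methods. The denominator is an unknown smooth, strongly log-concave density on $\mathbb R^d$ with bounded condition number. The ratio is log-linear, and its parameter is drawn from a known law $N(0,\Gamma)$ independently of the density. The divergence is then of order $K=\operatorname{tr}\Gamma$, and unregularized logistic regression and direct divergence minimization typically have no solution until the sample size is exponential in $K$. We prove that the optimal sample size is instead $\exp(\Theta(D))$, up to a factor polynomial in $d$, where $D=\sum_i\min(\gamma_i,\gamma_i^2)$ and the $\gamma_i$ are the eigenvalues of $\Gamma$. For isotropic $\Gamma$ with $K\le d$ we have $D=K^2/d$, so polynomially many samples suffice exactly when $K=O(\sqrt{d\log d})$. At sample sizes between a polynomial and $e^{cD}$, a rescaled ratio of two fitted Gaussians is minimax optimal up to a constant factor, although the Gaussian model is wrong.

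**Keywords:** density ratio estimation, density chasm, sample complexity, log-concave density, Gaussian assumption.

## 1 Introduction

Density ratios are used for covariate shift adaptation, mutual information estimation and the computation of normalizing constants. Kanamori, Suzuki and Sugiyama [1] compared three ways of estimating them: (A) dividing two fitted densities, (B) logistic regression, and (C) direct minimization of the empirical Kullback-Leibler divergence. Extending work of Efron [2] and Qin [3], they showed that (A) is best when the densities belong to a known exponential family. Without that knowledge (A) is generally inconsistent, and they recommended (C), in line with Vapnik's advice to avoid harder intermediate problems [4].

That comparison fixes the distributions and lets the sample size $n$ grow. In high dimensions the samples often do not overlap at any feasible $n$, a difficulty known as the *density chasm* [5]. Importance sampling needs $n$ exponential in the divergence [6]. The asymptotic variance of logistic regression is also exponential, although annealing helps if intermediate tilted distributions can be sampled [7]. Recent sharp bounds for normalizing constants are governed by coverage or overlap [8, 9]. Methods that build intermediate distributions from the data [5, 10] often work in practice, but their guarantees are stated through the accuracy of a model for the intermediate path [10]. These results do not say how large a chasm can be crossed using only the two samples and no parametric model of the densities.

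In this paper, we answer that question for well-conditioned log-concave densities and random log-linear ratios. For an isotropic Gaussian parameter and a divergence of order $K\le d$, the results are as follows.

| Method | Result |
|---|---|
| (B), (C) | typically no solution if $n\le ce^{cK}$ |
| (A), Gaussian model, rescaled | loss $O(K^2/d+\mathrm{poly}(d)/n)$ for $n\ge\mathrm{poly}(d)$ |
| any estimator | worst-case loss $\Omega(K^2/d)$ if $K^2/d$ is large and $n\le e^{cK^2/d}$ |
| new method (D) | loss at most $\varepsilon$ with $n=e^{O(K^2/d)}\mathrm{poly}(d/\varepsilon)$ |

At $K=\sqrt d$, for example, the direct methods need $e^{c\sqrt d}$ samples, while polynomially many suffice. We treat every covariance matrix $\Gamma$, and $D$ interpolates between $K^2/d$ for a diffuse shift and $K$ for a shift in one direction.

Several ingredients have precedents. The approximate normality of random projections is classical [11, 12], and its relevance to linear methods was noted in [13]. The bound on third moments that we use is familiar from stochastic localization [14]. Hermite norms of likelihood ratios are central to the low-degree method [15], and $K^2/d$ is the usual scale for detecting a Gaussian mean in an unknown direction [16]. To our knowledge, the estimator (D), the matching sample complexity bounds and the optimality of the misspecified Gaussian method are new.

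## 2 Density Ratio Estimation

This section fixes the problem and recalls the three existing methods.

### 2.1 Problem Formulation

We observe two independent i.i.d. samples in $\mathbb R^d$, namely $\{x_i^{\rm nu}\}_{i=1}^n$ from $p_{\rm nu}$ and $\{x_j^{\rm de}\}_{j=1}^n$ from $p_{\rm de}$. The target is $r^*=p_{\rm nu}/p_{\rm de}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

### 2.2 Measure of Accuracy

As in [1], the loss is the unnormalized Kullback-Leibler divergence from $p_{\rm nu}$ to $r\,p_{\rm de}$:

$$\mathcal L(r):=E_{\rm nu}\log\frac{r^*}{r}-1+E_{\rm de}\,r .$$

If $r^*>0$, this equals $E_{\rm nu}\Psi(\log(r/r^*))$, where $\Psi(t):=e^t-1-t$.

### 2.3 Method (A): Ratio of Fitted Gaussians

Let $\bar x_{\rm nu},\bar x_{\rm de}$ be the sample means, and let $\widehat\Sigma$ be the covariance of the denominator sample. Dividing the density of $N(\bar x_{\rm nu},\widehat\Sigma)$ by that of $N(\bar x_{\rm de},\widehat\Sigma)$ gives

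$$\log\widehat r_{\rm A}(x):=(\bar x_{\rm nu}-\bar x_{\rm de})^\top\widehat\Sigma^{-1}\Big(x-\frac{\bar x_{\rm nu}+\bar x_{\rm de}}2\Big).$$

No empirical renormalization is applied.

### 2.4 Methods (B) and (C): Direct Estimation

Both methods fit $r(x)=\exp(t_0+t\cdot x)$ over $(t_0,t)\in\mathbb R^{d+1}$. They maximize, respectively,

$$\sum_i\log\frac{r(x_i^{\rm nu})}{1+r(x_i^{\rm nu})}+\sum_j\log\frac1{1+r(x_j^{\rm de})}
\qquad\text{and}\qquad
\sum_i\log r(x_i^{\rm nu})-\sum_jr(x_j^{\rm de}).$$

## 3 Log-Concave Models

We now describe the class of distributions and the new estimator.

### 3.1 Models for Densities and Ratios

Fix $\kappa>1$. Let $\mathcal S_\kappa$ be the class of densities $e^{-V}$ with $V\in C^2$ and $\nabla^2V\succeq\kappa^{-1}I$. Let $\mathcal P_\kappa$ be the subclass in which also $\nabla^2V\preceq\kappa I$. The denominator $p=p_{\rm de}$ is an unknown member of $\mathcal P_\kappa$, with mean $m$ and covariance $\Sigma$. Put

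$$Z(\theta):=E_pe^{\theta\cdot x},\qquad \varphi:=\log Z,\qquad p_\theta(x):=e^{\theta\cdot x-\varphi(\theta)}p(x).$$

Until Section 5, $p_{\rm nu}=p_\theta$. This is the exponential model of [1], written in terms of its sufficient statistic, with an unknown base measure.

Every $p_\theta$ lies in $\mathcal P_\kappa$. The Poincaré and Cramér-Rao inequalities therefore give

$$\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I. \tag{1}$$

In particular, $\mathrm{KL}(p_\theta\|p)$ is of order $|\theta|^2$.

We draw $\theta\sim N(0,\Gamma)$, where $\Gamma$ is known, positive semidefinite and fixed before $p$ is chosen. Probabilities refer to $\theta$ and the samples jointly, and the upper bounds hold for every $p\in\mathcal P_\kappa$. With $\gamma_i$ the eigenvalues of $\Gamma$, define

$$K:=\sum_i\gamma_i,\qquad D:=\sum_i\min(\gamma_i,\gamma_i^2).$$

Then $D\le K\le d+D$. We fix a failure probability $\delta\in(0,1/2)$. The positive constants $c,C$ depend only on $\kappa$ and $\delta$, and may change from line to line.

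### 3.2 Method (D): Gaussian Model with a Hermite Correction

The main task is to estimate $Z(\theta)$. Suppose first that $p$ is nearly standardized and that $\Gamma$ is diagonal and positive definite. Set

$$\gamma_*:=(32\kappa)^{-3/2},\qquad J:=\{i:\gamma_i\le\gamma_*\}.$$

Write $\theta=\theta^s+\theta^l$, where $\theta^s$ is supported on $J$ and $\theta^l$ on its complement. For $i\in J$, put

$$b_i:=\frac{\gamma_i}{1+\gamma_i},\qquad y_i:=\frac{x_i}{\sqrt{1+\gamma_i}},\qquad v_i:=\frac{\theta_i}{\sqrt{\gamma_i}}.$$

For $i\notin J$, put $b_i:=0$ and $y_i:=x_i$. Define

$$w(x):=\exp\Big(\theta^l\cdot x+\frac12\sum_{i\in J}\big(b_ix_i^2-\log(1+\gamma_i)\big)\Big).$$

Let $H_\alpha$ be the Hermite polynomials orthonormal under the standard Gaussian law, and write $b^\alpha=\prod_ib_i^{\alpha_i}$. With $\alpha$ ranging over multi-indices supported on $J$, define

$$\widehat Z(\theta):=e^{|\theta^s|^2/2}\sum_{\alpha:\ b^\alpha\ge n^{-3/4}}b^{\alpha/2}\Big(\frac1n\sum_{j=1}^nw(x_j^{\rm de})H_\alpha(y_j^{\rm de})\Big)H_\alpha(v). \tag{2}$$

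The term $\alpha=0$ is a multiple of the Gaussian normalizer used by (A). The untruncated series equals the empirical normalizer $n^{-1}\sum_je^{\theta\cdot x_j^{\rm de}}$ used by (C). The truncated series has at most $n^{3/2}\sum_\alpha b^{2\alpha}\le n^{3/2}e^{2D}$ terms.

For a target accuracy $\varepsilon\in(0,1]$, let $\sigma:=c\sqrt\varepsilon/d$, $\pi:=N(0,\Gamma+\sigma^2I)$ and $\delta':=\delta/20$. Let $\mathcal F$ be a fixed countable subset of the $C^2$ functions satisfying (1), dense among them for locally uniform convergence. Method (D) has four steps.

1. Standardize $x$ by the mean and covariance of the first half of the denominator sample. Transform $\theta$ dually, and rotate so that the transformed $\pi$ has diagonal covariance.
2. Apply (2) to the second half, using this covariance and using $2\kappa^2$ for $\kappa$. Return to the original coordinates, and let $\widehat\varphi$ be the logarithm of the estimate, or $0$ where the estimate is not positive.
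3. Choose the first $F\in\mathcal F$ with $\pi(|F-\widehat\varphi|>2\sigma^2)\le2\delta'$.
4. Solve $\nabla F(\widehat\theta)=\bar x_{\rm nu}$ and output $\widehat r_{\rm D}(x):=\exp(\widehat\theta\cdot x-F(\widehat\theta))$.

If Step 3 fails, the output is $1$. We make no claim about the computational cost of that step.

## 4 Accuracy Analysis for Correctly Specified Ratio Models

In this section the ratio is log-linear, while the densities follow no parametric model. All proofs are given in the Appendix.

We begin with the direct methods. The following elementary statement is in the spirit of [6, 7, 17].

**Theorem 1** *Let $p\in\mathcal P_\kappa$ and $n\le ce^{cK}$. With probability at least $1-\delta$, neither (B) nor (C) has a maximizer, and $n^{-1}\sum_je^{\theta\cdot x_j^{\rm de}}\le e^{-cK}Z(\theta)$.*

Thus empirical normalization fails even when $\theta$ is known. To analyze (A), we measure the error of the Gaussian approximation to $\varphi$ by

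$$\psi(\theta):=\varphi(\theta)-m\cdot\theta-\tfrac12\theta^\top\Sigma\theta .$$

**Lemma 2** *Let $p\in\mathcal P_\kappa$. With probability at least $1-\delta$, $|\nabla\psi(\theta)|^2\le CD$ and $|\psi(\theta)|\le C(D+\sqrt D)$.*

**Theorem 3** *Let $p\in\mathcal P_\kappa$ and $n\ge Cd^2(1+K)^2$. Put $\varepsilon_n:=d^2(1+K)^2/n$. There is a constant $C_1=C_1(\kappa,\delta)$ such that, with probability at least $1-\delta$,*

$$\mathcal L(e^{-t}\,\widehat r_{\rm A})\le C(D+\varepsilon_n),$$

*where $t=0$ if $D\le1$ and $t=C_1D$ otherwise.*

The factor $e^{-t}$ is used because the loss penalizes overestimation exponentially. Theorem 3 leaves an error of order $D$ that does not shrink with $n$. The next theorem shows that no method removes this error until $n$ is exponential in $D$.

**Theorem 4** *Suppose that $D\ge C$ and $n\le e^{cD}$. For every estimator $\widehat r$, even one that is told $\theta$, there is $p\in\mathcal P_\kappa$ such that $\mathcal L(\widehat r)\ge cD$ with probability at least $2/5$. The constants depend only on $\kappa$.*

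We turn to method (D). Its analysis rests on an inequality with no dependence on the dimension. Once the first two moments are nearly Gaussian, a weighted sum of all Hermite moments is controlled by the *cubes* of the weights.

**Lemma 5** *Let $Q\in\mathcal S_\kappa$ have mean $m_Q$ and covariance $\Sigma_Q$, and let $0\le s_i\le1/(16\kappa)$. Then*

$$\log\sum_\alpha s^\alpha(E_QH_\alpha)^2\le C\Big(|m_Q|^2+\|\Sigma_Q-I\|^2+\sum_is_i^3\Big).$$

Taking $s_i=b_i^{2/3}$ makes the last sum at most $D$. This controls the bias of (2).

**Lemma 6** *Let $p\in\mathcal P_\kappa$ satisfy $|m|+\|\Sigma-I\|\le1/d$, and let $\Gamma$ be diagonal and positive definite. With probability at least $1-\delta$,*

$$\big|\widehat Z(\theta)/Z(\theta)-1\big|\le e^{C(1+D)}n^{-1/8}.$$

This gives the main upper bound.

**Theorem 7** *Let $p\in\mathcal P_\kappa$ and $0<\varepsilon\le1$. If $n\ge e^{C(1+D)}d^{16}\varepsilon^{-8}$, then $\mathcal L(\widehat r_{\rm D})\le\varepsilon$ with probability at least $1-\delta$.*

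Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has loss at most $\varepsilon$ with probability at least $3/4$, for every $p\in\mathcal P_\kappa$. Taking $\delta=1/4$ in Theorems 3 and 7 and combining them with Theorem 4 gives the following.

**Corollary 8** *If $D\ge C$ and $0<\varepsilon\le1$, then*

$$e^{cD}\le n^*(\varepsilon)\le e^{CD}d^{16}\varepsilon^{-8}.$$

*If $D\ge C$ and $Cd^2(1+K)^2\le n\le e^{cD}$, the best loss that can be guaranteed with probability $3/4$ is of order $D$, and $e^{-C_1D}\widehat r_{\rm A}$ attains this order.*

For $\Gamma=(K/d)I$ with $K\le d$, we have $D=K^2/d$. At fixed accuracy $\varepsilon\le1$, the sample complexity is therefore polynomial in $d$ if and only if $K=O(\sqrt{d\log d})$. For $\Gamma$ of rank one with $K\ge1$, we have $D=K$. So some diffuseness of the shift is necessary for any improvement over the exponent $K$.

The Gaussian case explains where $D$ comes from. A single tilt $N(\theta,I)$ is at divergence about $K/2$ from $N(0,I)$. The average of the tilts is $N(0,I+\Gamma)$, whose divergence from $N(0,I)$ is only of order $D$. Theorems 4 and 7 show that this smaller gap determines the difficulty over the whole class $\mathcal P_\kappa$.

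There is no conflict with the asymptotic efficiency of (B) [1, 3]. That result concerns $n\to\infty$ for a fixed pair of distributions, a regime that begins only after the threshold in Theorem 1.

## 5 Accuracy Analysis for Misspecified Ratio Models

The advantage of (C) found in [1] is its convergence to the best log-linear approximation of an arbitrary ratio. We show that the upper bounds above also hold relative to this approximation.

By (1), every vector in $\mathbb R^d$ equals $\nabla\varphi(\theta)$ for exactly one $\theta$. If $p_{\rm nu}$ has mean $\nabla\varphi(\theta)$, then $\bar r(x):=e^{\theta\cdot x-\varphi(\theta)}$ minimizes $\mathcal L$ over the log-linear model.

**Corollary 9** *Let $p\in\mathcal P_\kappa$ and $\theta\sim N(0,\Gamma)$. Given $\theta$, let $p_{\rm nu}$ be any density with mean $\nabla\varphi(\theta)$, covariance at most $\kappa I$ and finite divergence from $p$. Then Theorems 3 and 7 hold with $\mathcal L(\cdot)$ replaced by $\mathcal L(\cdot)-\mathcal L(\bar r)$.*

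Theorem 4 uses only correctly specified pairs. Hence allowing this misspecification leaves the bounds of Corollary 8 unchanged.

## 6 Conclusions

We determined the sample complexity of density ratio estimation for Gaussian random tilts of an unknown well-conditioned log-concave density, up to constants in the exponent and polynomial factors. The exponent is $D$, which can be far smaller than the divergence $K$ that governs the unregularized direct methods.

In this setting the ranking of [1] changes. A wrong Gaussian model gives an order-optimal estimator from polynomial sample sizes up to $e^{cD}$. Correcting its normalizer gives an estimator that reaches any accuracy and, like (C), targets the best log-linear approximation.

The constants in the two exponents are not matched, and the polynomial factor is not optimized. Method (D) uses $\kappa$ and $\Gamma$, and we do not know whether its third step can be made computationally efficient.

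## A Basic Inequalities

We use three standard results [18, 19]. For $\nu\in\mathcal S_\kappa$, the Poincaré and transport inequalities state that

$$\operatorname{Var}_\nu f\le\kappa E_\nu|\nabla f|^2,\qquad W_2(\nu',\nu)^2\le2\kappa\,\mathrm{KL}(\nu'\|\nu).$$

If $\nu$ has density $e^\ell$ with respect to $N(0,I)$, the Gaussian log-Sobolev inequality states that $E_\nu\ell\le\frac12E_\nu|\nabla\ell|^2$.

**Lemma 10** *Let $\nu\in\mathcal S_\kappa$, and let $X$ be a centered sample from $\nu$. Let $T$ and $T_4$ be its third and fourth cumulant tensors. For vectors $u$ and symmetric matrices $A,B$,*

$$\operatorname{Var}(X^\top AX)\le4\kappa^2\|A\|^2,\qquad |T[u,A]|\le2\kappa^{3/2}|u|\|A\|,\qquad |T_4[A,B]|\le6\kappa^2\|A\|\|B\|.$$

*Moreover, for $s_i\ge0$,*

$$\sum_{ijk}s_js_kT_{ijk}^2\le4\kappa^3\sum_is_i^2,\qquad \sum_{ijk}s_is_js_kT_{ijk}^2\le4\kappa^3\sum_is_i^3. \tag{3}$$

*Proof:* The Poincaré inequality gives $\Sigma_\nu\preceq\kappa I$ and $\operatorname{Var}(X^\top AX)\le4\kappa E|AX|^2$, which proves the first bound. The next two follow by Cauchy-Schwarz from

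$$T[u,A]=\operatorname{Cov}(u\cdot X,X^\top AX),\qquad T_4[A,B]=\operatorname{Cov}(X^\top AX,X^\top BX)-2\operatorname{tr}(A\Sigma_\nu B\Sigma_\nu).$$

In particular, $\sum_{jk}T_{ijk}^2\le4\kappa^3$ for each $i$. The symmetry of $T$ and the arithmetic-geometric mean inequality then give (3). ■

The next lemma is a variant of the exponential integrability argument of [20].

**Lemma 11** *If $\nu\in\mathcal S_\kappa$, with $\kappa\ge1$, and $\|\nabla^2f\|_{\rm op}\le1/(2\kappa)$ everywhere, then $\log E_\nu e^f\le E_\nu f+\kappa E_\nu|\nabla f|^2$.*

*Proof:* Let $\nu'\propto e^f\nu$ and $W=W_2(\nu',\nu)$. Taylor's formula along an optimal coupling and the transport inequality give

$$\log E_\nu e^f=E_{\nu'}f-\mathrm{KL}(\nu'\|\nu)\le E_\nu f+(E_\nu|\nabla f|^2)^{1/2}W+\frac{W^2}{4\kappa}-\frac{W^2}{2\kappa}.$$

Maximizing over $W$ proves the claim. ■

**Lemma 12** *Let $p\in\mathcal S_\kappa$ with $|m|\le1$. Let $f(x)=u\cdot x+x^\top Ax/2$, where $A$ is symmetric and $\|A\|_{\rm op}\le1/(2\kappa)$. The mean and covariance of the density proportional to $e^fp$ differ from $m$ and $\Sigma$ by at most $C(|u|+\|A\|)$, in Euclidean and Frobenius norm respectively.*

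*Proof:* For $0\le t\le1$, the density proportional to $e^{tf}p$ lies in $\mathcal S_{2\kappa}$. Its mean $m_t$ and covariance $\Sigma_t$ satisfy

$$m_t'=\operatorname{Cov}_t(x,f),\qquad \Sigma_t'=\operatorname{Cov}_t\big((x-m_t)(x-m_t)^\top,f\big).$$

By Lemma 10 and the Poincaré inequality,

$$|m_t'|+\|\Sigma_t'\|\le C(\operatorname{Var}_tf)^{1/2}\le C\big(|u|+\|A\|+|m_t-m|\big).$$

Gronwall's inequality finishes the proof. ■

We need two further bounds. Let $g_i$ be independent standard normal variables, and let $\omega_i\ge0$ sum to one. Then

$$\Pr\Big(\sum_i\omega_ig_i^2\le t\Big)\le e^{1/2}\prod_i(1+\omega_i/t)^{-1/2}\le\sqrt{et}. \tag{4}$$

Next, put $\mu:=\nabla\varphi(\theta)$. If $p_{\rm nu}=p_\theta$ and $\log(r/r^*)=a\cdot(x-\mu)+u$, then (1) gives

$$\mathcal L(r)\le\exp(u+\kappa|a|^2/2)-1-u. \tag{5}$$

When $|u|$ and $|a|$ are bounded by constants, the right-hand side is at most $C(u^2+|a|^2)$.

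## B Proof of Theorem 1

By (1), the variable $\theta\cdot(x-m)$ is sub-Gaussian with variance proxy $\kappa|\theta|^2$ under both $p$ and $p_\theta$. Its mean is $0$ under $p$ and at least $|\theta|^2/\kappa$ under $p_\theta$. Hence, except with conditional probability $2n\exp(-|\theta|^2/(32\kappa^3))$,

$$\max_j\theta\cdot(x_j^{\rm de}-m)\le\frac{|\theta|^2}{4\kappa},\qquad \min_i\theta\cdot(x_i^{\rm nu}-m)\ge\frac{3|\theta|^2}{4\kappa}.$$

By (4), $|\theta|^2\ge cK$ with probability at least $1-\delta/2$. So all these inequalities hold with probability at least $1-\delta$ when $n\le ce^{cK}$.

Now let $\log r=s\big(\theta\cdot(x-m)-|\theta|^2/(2\kappa)\big)$ and send $s\to\infty$. The objective of (B) tends to $0$, a value it never attains. The objective of (C) tends to infinity. The last assertion follows from $\varphi(\theta)\ge\theta\cdot m+|\theta|^2/(2\kappa)$. ■

## C Proof of Lemma 2

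Work in an eigenbasis of $\Gamma$, and assume first that $\Gamma\preceq I$, so that $D=\|\Gamma\|^2$. The function $\psi$ and its first two derivatives vanish at $0$. Its third and fourth derivatives at any point are cumulant tensors of a tilt of $p$, so Lemma 10 applies to them.

We use the heat equation in the form

$$E\,G(\sqrt s\,\theta)-G(0)=\frac12\int_0^sE\big\langle\Gamma,\nabla^2G(\sqrt t\,\theta)\big\rangle\,dt .$$

Applying it to the entries of $\nabla\psi$, then to the entries of $\nabla^2\psi$, and then to $\psi$, we obtain

$$|E\nabla\psi(\theta)|\le C\sqrt D,\qquad \sup_{0\le s\le1}\|E\nabla^2\psi(\sqrt s\,\theta)\|\le C\sqrt D,\qquad |E\psi(\theta)|\le CD.$$

Two applications of the Gaussian Poincaré inequality, together with (3), give

$$\sum_i\operatorname{Var}\partial_i\psi\le\sum_{ij}\gamma_jE(\partial_{ij}\psi)^2\le\|E\nabla^2\psi\|^2+E\sum_{ijk}\gamma_j\gamma_k(\partial_{ijk}\psi)^2\le CD.$$

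Therefore $E|\nabla\psi|^2\le CD$ and $\operatorname{Var}\psi\le E|\nabla\psi|^2\le CD$. Markov's inequality proves the lemma in this case.

For general $\Gamma$, write $\theta=\theta'+\theta''$, where $\theta''$ contains the coordinates with $\gamma_i>1$. Then $E|\theta''|^2\le D$. Since $\|\nabla^2\psi\|_{\rm op}\le\kappa$,

$$|\nabla\psi(\theta)|\le|\nabla\psi(\theta')|+\kappa|\theta''|,\qquad |\psi(\theta)|\le|\psi(\theta')|+|\theta''||\nabla\psi(\theta')|+\kappa|\theta''|^2/2.$$

The first case applied to $\theta'$, and Markov's inequality for $|\theta''|^2$, complete the proof. ■

## D Proof of Theorem 3

Put $z:=\nabla\psi(\theta)$, so that $\mu-m=\Sigma\theta+z$. Write $\log(\widehat r_{\rm A}/r^*)=a\cdot(x-\mu)+u$. If the sample moments are replaced by $\mu$, $m$ and $\Sigma$, direct substitution gives the coefficients

$$a_0=\Sigma^{-1}z,\qquad u_0=\tfrac12z^\top\Sigma^{-1}z+\psi(\theta).$$

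Lemma 10 gives $E_p|x-m|^4\le Cd^2$. By Markov's inequality, with probability at least $1-\delta/2$,

$$|\bar x_{\rm nu}-\mu|+|\bar x_{\rm de}-m|+\|\widehat\Sigma-\Sigma\|\le Cd/\sqrt n,\qquad |\mu-m|^2\le CK.$$

Under the condition on $n$, this event implies $\widehat\Sigma\succeq I/(2\kappa)$ and

$$|a-a_0|+|u-u_0|\le C(1+K)d/\sqrt n=C\sqrt{\varepsilon_n}.$$

Together with Lemma 2, we obtain with probability at least $1-\delta$

$$|a|^2\le C(D+\varepsilon_n),\qquad |u|\le C(D+\sqrt D+\sqrt{\varepsilon_n}).$$

If $D\le1$, then (5) gives $\mathcal L(\widehat r_{\rm A})\le C(D+\varepsilon_n)$. If $D>1$, choose $C_1$ so that $t=C_1D\ge u+\kappa|a|^2/2$. Then (5), with $u-t$ in place of $u$, gives $\mathcal L(e^{-t}\widehat r_{\rm A})\le t-u\le CD$. ■

## E Proof of Theorem 4

Work in an eigenbasis of $\Gamma$, and put $a_i:=\min(\gamma_i,1)$. Then $\sum_ia_i\gamma_i=D$ and $\sum_ia_i^2\le D$. Let $\rho:=10^{-4}$, and call $\theta$ *good* if

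$$\rho D\le\sum_ia_i\theta_i^2\le100D.$$

By (4) and Markov's inequality, $\theta$ is good with probability at least $0.97$.

**Two statistics.** Define

$$q_1(x):=\sum_ia_i(x_i^2-1),\qquad q_2(x):=\sum_ia_i^2x_i^2.$$

Suppose that $x\sim N(\theta,I)$, where $\theta$ is good or zero. Then

$$Eq_1=\sum_ia_i\theta_i^2,\qquad Eq_2\le101D,\qquad E|\nabla q_k|^2\le404D\quad(k=1,2).$$

Lemma 11 gives $\log Ee^{t(q_k-Eq_k)}\le404t^2D$ for $|t|\le1/4$. By Chernoff's bound, there is an absolute constant $c_1>0$ with the following properties.

- Under $N(0,I)$, we have $q_1\le\rho D/4$ except with probability $e^{-c_1D}$.
- Under $N(\theta,I)$ with $\theta$ good, we have $q_1\ge\rho D/2$ and $q_2\le200D$ except with probability $2e^{-c_1D}$.

**Two densities.** Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ with bounded derivatives. Choose it so that $\chi(s,t)=0$ if $s\le\rho/4$ or $t\ge300$, and $\chi(s,t)=1$ if $s\ge\rho/2$ and $t\le200$. Put

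$$f:=\beta D\,\chi(q_1/D,q_2/D).$$

On the support of $f$ we have $|\nabla q_k|^2\le4q_2\le1200D$. Also $\|\nabla^2q_k\|_{\rm op}\le2$. Hence $\|\nabla^2f\|_{\rm op}\le C\beta$.

Choose $\beta\le c_1/2$, depending only on $\kappa$, so small that both $p^0:=N(0,I)$ and $p^1\propto e^fp^0$ lie in $\mathcal P_\kappa$. Neither density depends on $\theta$.

Fix a good $\theta$. The two properties above give

$$1\le E_{p^0}e^f\le1+e^{-c_1D/2},\qquad 1-2e^{-c_1D}\le E_{p^0_\theta}e^{f-\beta D}\le1.$$

We have $p^1\ge p^0/E_{p^0}e^f$ everywhere, and $p^1_\theta\ge p^0_\theta$ on the set $\{f=\beta D\}$. Therefore

$$\mathrm{TV}(p^0,p^1)\le e^{-c_1D/2},\qquad \mathrm{TV}(p^0_\theta,p^1_\theta)\le2e^{-c_1D}.$$

For large $D$, the two true log-ratios differ by the constant

$$\varphi^1(\theta)-\varphi^0(\theta)=\log E_{p^0_\theta}e^f-\log E_{p^0}e^f\ge\beta D-1.$$

**Testing.** Let $\mathcal L_0$ and $\mathcal L_1$ be the losses under the two hypotheses. Use $\Psi(t)\ge\max(0,|t|-1)$ and integrate against $\min(p^0_\theta,p^1_\theta)$. For every $r$ and large $D$, this gives

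$$\mathcal L_0(r)+\mathcal L_1(r)\ge(1-2e^{-c_1D})(\beta D-3)\ge\beta D/2.$$

So the two losses cannot both be smaller than $\beta D/4$.

If $n\le e^{c_1D/4}$ and $D$ is large, the two laws of the data given $\theta$ are within total variation distance $0.1$. The two conditional probabilities of a loss at least $\beta D/4$ therefore sum to at least $0.9$. After averaging over $\theta$, one of the unconditional probabilities is at least $0.97\cdot0.9/2>2/5$. ■

## F Proof of Lemma 5

Let $S=\operatorname{diag}(s_i)$, and let $Y\sim Q$ and $G\sim N(0,I)$ be independent. Let $\nu$ be the law of

$$U:=S^{1/2}Y+(I-S)^{1/2}G,$$

and let $e^\ell$ be its density with respect to $N(0,I)$.

**Derivatives of $\ell$.** With $B_i:=\sqrt{s_i}/(1-s_i)$,

$$\ell(u)=\text{const}-\frac12\sum_i\frac{s_iu_i^2}{1-s_i}+\log E_Q\exp\sum_i\Big(B_iu_iY_i-\frac{s_iY_i^2}{2(1-s_i)}\Big).$$

The conditional law of $Y$ given $U=u$ lies in $\mathcal S_\kappa$. Let $\Sigma^u$ and $T^u$ be its covariance and third cumulant, and let $B=\operatorname{diag}(B_i)$. Then

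$$\nabla^2\ell=B\Sigma^uB-S(I-S)^{-1},\qquad \partial_{ijk}\ell=B_iB_jB_kT^u_{ijk}.$$

Since $B_i^2\le4s_i\le1/(4\kappa)$, these formulas and (3) give

$$\|\nabla^2\ell\|_{\rm op}\le\frac14,\qquad \|\nabla^3\ell\|^2\le C\sum_is_i^3. \tag{6}$$

In particular, $\nu\in\mathcal S_2$, and $e^\ell$ is square integrable under $N(0,I)$.

**Reduction to Fisher information.** We have $EH_\alpha(U)=s^{\alpha/2}E_QH_\alpha$. By Parseval's identity, the sum in the lemma equals $E_\nu e^\ell$. Put $\mathcal I:=E_\nu|\nabla\ell|^2$. Lemma 11 and the Gaussian log-Sobolev inequality give

$$\log E_\nu e^\ell\le E_\nu\ell+2\mathcal I\le\tfrac52\mathcal I.$$

**Bound on $\mathcal I$.** We split $\nabla\ell$ into its orthogonal projection in $L^2(\nu)$ onto affine functions of $U$ and a remainder.

The score of $\nu$ is $\nabla\ell(u)-u$. With $\Sigma_U$ the covariance of $U$, integration by parts gives

$$E_\nu\nabla\ell=EU=S^{1/2}m_Q,\qquad \operatorname{Cov}_\nu(\nabla\ell,U)=\Sigma_U-I=S^{1/2}(\Sigma_Q-I)S^{1/2}.$$

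Since $\Sigma_U\succeq I/2$, the projection has squared norm

$$|EU|^2+\operatorname{tr}\big((\Sigma_U-I)\Sigma_U^{-1}(\Sigma_U-I)\big)\le|m_Q|^2+2\|\Sigma_Q-I\|^2.$$

The remainder is no larger than the error of any other affine approximation. Put $M:=E_\nu\nabla^2\ell$. Two applications of the Poincaré inequality give

$$E_\nu\big|\nabla\ell-E_\nu\nabla\ell-M(U-EU)\big|^2\le2E_\nu\|\nabla^2\ell-M\|^2\le4E_\nu\|\nabla^3\ell\|^2.$$

Combining the two parts with (6) proves the lemma. ■

## G Proof of Lemma 6

Condition on $\theta^l$, and put $\Lambda:=1+D+|\theta^l|^2$. Define

$$R(v):=Z(\theta)e^{-|\theta^s|^2/2},\qquad \widehat R(v):=\widehat Z(\theta)e^{-|\theta^s|^2/2}.$$

The vector $v$ is standard normal. By (1) and $\kappa\gamma_*<1/2$, the function $R$ is square integrable.

**Hermite coefficients.** For a scalar $v\sim N(0,1)$, with $b=\gamma/(1+\gamma)$ and $y=x/\sqrt{1+\gamma}$,

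$$E\big[e^{\sqrt\gamma\,vx-\gamma v^2/2}\,e^{tv-t^2/2}\big]=(1+\gamma)^{-1/2}e^{bx^2/2}\,e^{\sqrt b\,ty-bt^2/2}.$$

Compare powers of $t$, multiply over the coordinates in $J$, and integrate in $x$. This shows that the Hermite coefficients of $R$ are

$$c_\alpha=b^{\alpha/2}E_p[w(x)H_\alpha(y)].$$

Thus $\widehat R$ uses unbiased estimates of those $c_\alpha$ with $b^\alpha\ge\tau:=n^{-3/4}$, and discards the others.

**Variance.** Mehler's formula gives, for $0\le\rho<1$,

$$\sum_k\rho^kH_k(y)^2=(1-\rho^2)^{-1/2}\exp\frac{\rho y^2}{1+\rho}.$$

Taking $\rho=b_i^2$ in each coordinate, we obtain

$$A:=E_p\Big[w^2\sum_\alpha b^{2\alpha}H_\alpha(y)^2\Big]\le e^{CD}E_pe^f,$$

where

$$f(x):=2\theta^l\cdot x+\sum_{i\in J}\big((b_i+b_i^2)x_i^2-\log(1+\gamma_i)\big).$$

We have $b_i\le\log(1+\gamma_i)$ and $\sum_ib_i^2\le D$. Since $|m|+\|\Sigma-I\|\le1$, it follows that $E_pf\le C\Lambda$ and $E_p|\nabla f|^2\le C\Lambda$. Also $\|\nabla^2f\|_{\rm op}\le4\gamma_*\le1/(2\kappa)$. Lemma 11 therefore gives $A\le e^{C\Lambda}$.

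The total variance of the retained coefficients is at most

$$\frac1n\sum_{b^\alpha\ge\tau}b^\alpha E_p[w^2H_\alpha(y)^2]\le\frac A{n\tau}\le e^{C\Lambda}n^{-1/4}.$$

**Bias.** Let $Q$ be the law of $y$ when $x$ has density proportional to $wp$. Then $Q\in\mathcal S_{2\kappa}$. Apply Lemma 12 with $u=\theta^l$ and the matrix $\operatorname{diag}(b_i)$. The rescaling from $x$ to $y$ does not increase the norm of the mean, and it increases the Frobenius distance of the covariance from $I$ by at most $(\sum_ib_i^2)^{1/2}$. Hence

$$|m_Q|^2+\|\Sigma_Q-I\|^2\le C\Lambda.$$

Put $s_i:=b_i^{2/3}$. Then $s_i\le1/(32\kappa)$ and $\sum_is_i^3\le D$. Moreover, $(E_pw)^2\le E_pw^2\le A$. Lemma 5, applied with $2\kappa$, yields

$$\sum_{b^\alpha<\tau}c_\alpha^2=(E_pw)^2\sum_{b^\alpha<\tau}b^\alpha(E_QH_\alpha)^2\le A\,\tau^{1/3}\sum_\alpha s^\alpha(E_QH_\alpha)^2\le e^{C\Lambda}n^{-1/4}.$$

**Relative error.** By orthogonality,

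$$E\big[(\widehat R-R)^2\mid\theta^l\big]\le e^{C\Lambda}n^{-1/4}.$$

Since $E|\theta^l|^2\le D/\gamma_*$, two applications of Markov's inequality give $|\widehat R-R|\le e^{C(1+D)}n^{-1/8}$ with probability at least $1-\delta/2$.

Finally,

$$\log R\ge\varphi(\theta)-\frac{|\theta|^2}2\ge-|\psi(\theta)|-\frac{|\theta|+|\theta|^2}d.$$

By Lemma 2 and $E|\theta|^2\le d+D$, the right-hand side is at least $-C(1+D)$ with probability at least $1-\delta/2$. Dividing by $R$ completes the proof. ■

## H Proof of Theorem 7

**Steps 1 and 2.** We have $n\ge Cd^4$. By the moment bounds in Appendix D, the following hold except with probability $\delta'^2/2$.

- The covariance used in Step 1 has eigenvalues in $[1/(2\kappa),2\kappa]$.
- The transformed density lies in $\mathcal P_{2\kappa^2}$.
- Its mean and covariance satisfy the condition of Lemma 6.

The transformation changes each eigenvalue of $\Gamma+\sigma^2I$ by a factor of at most $2\kappa$. Since $d\sigma^4\le1$, the transformed law $\pi$ has a value of $D$ at most $C(1+D)$.

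Apply Lemma 6, conditionally on the first half-sample, with failure probability $\delta'^2/2$. The hypothesis on $n$ gives $n\ge e^{C(1+D)}\sigma^{-16}$. Therefore, for an independent $\vartheta\sim\pi$,

$$\Pr\big(|\widehat\varphi(\vartheta)-\varphi(\vartheta)|>\sigma^2\big)\le\delta'^2.$$

By Markov's inequality, the denominator sample satisfies $\pi(|\widehat\varphi-\varphi|>\sigma^2)\le\delta'$ except with probability $\delta'$. Fix such a sample.

**Step 3.** Some member of $\mathcal F$ is within $\sigma^2$ of $\varphi$ on a compact set of $\pi$-measure at least $1-\delta'$. Hence Step 3 succeeds. For the chosen $F$, the difference $\Delta:=F-\varphi$ satisfies

$$\pi(|\Delta|>3\sigma^2)\le3\delta',\qquad \|\nabla^2\Delta\|_{\rm op}\le\kappa.$$

The true parameter $\theta$ is independent of the denominator sample. For an independent $g\sim N(0,I)$, we have $\theta+\sigma g\sim\pi$. Thus, except for a set of $\theta$ of probability $12\delta'$,

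$$\Pr\nolimits_g\big(|\Delta(\theta+\sigma g)|>3\sigma^2\big)\le1/4.$$

Also $\Pr(|g|^2>4d)\le1/4$. For such $\theta$, Taylor's formula shows that, with probability at least $1/2$ over $g$,

$$|\Delta(\theta)+\sigma\nabla\Delta(\theta)\cdot g|\le\eta:=(3+2\kappa d)\sigma^2.$$

A normal variable that lies in $[-\eta,\eta]$ with probability at least $1/2$ has its mean in this interval and standard deviation at most $2\eta$. Consequently,

$$|\Delta(\theta)|\le Cd\sigma^2,\qquad |\nabla\Delta(\theta)|\le Cd\sigma.$$

**Step 4.** Except with probability $\delta'$, we have $|\bar x_{\rm nu}-\mu|\le C\sqrt{d/n}\le Cd\sigma$. Put $a:=\widehat\theta-\theta$. The strong convexity of $F$ gives

$$|a|\le\kappa|\bar x_{\rm nu}-\nabla F(\theta)|\le Cd\sigma.$$

We have $\log(\widehat r_{\rm D}/r^*)=a\cdot(x-\mu)+u$, where

$$u=a\cdot\mu-F(\widehat\theta)+\varphi(\theta)=-\Delta(\theta)-a\cdot\nabla\Delta(\theta)+O(|a|^2)=O(d^2\sigma^2).$$

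By (5), $\mathcal L(\widehat r_{\rm D})\le Cd^2\sigma^2$. This constant does not depend on $\sigma$, so the loss is at most $\varepsilon$ when the constant in the definition of $\sigma$ is small enough. The total failure probability is at most $14\delta'\le\delta$. ■

## I Proof of Corollary 9

For any $r$ whose logarithm is affine,

$$\mathcal L(r)-\mathcal L(\bar r)=E_pr-1-E_{\rm nu}\log(r/\bar r).$$

This depends on $p_{\rm nu}$ only through its mean. It therefore equals the loss of $r$ when the numerator is $p_\theta$.

Both estimators have affine logarithms and use the numerator sample only through $\bar x_{\rm nu}$. The only property of $\bar x_{\rm nu}$ used in Appendices D and H is $E[|\bar x_{\rm nu}-\mu|^2\mid\theta]\le\kappa d/n$, which still holds. ■
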